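\documentclass[a4paper,12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf How Much Theory Does Degenerate SGD Need?\\
Short Proofs of Concentration,\\ Exit Time Bounds and Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
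Barbieri, Bonforte and Ibarrondo described the diffusion model of stochastic
gradient descent (SGD) in five theorems: mass concentration near a local
minimum, a lower and an upper bound for the mean exit time, existence of a
steady state, and convergence in a linear model without H\"ormander's
condition. We give short, self-contained proofs of all five under weaker
assumptions, and make two necessary adjustments to the wording of the last two.

Concentration follows from one scaling identity. The exit time bounds follow
from the definition of viscosity solution, with no doubling of variables. The
steady state comes from one application of the Hahn--Banach theorem, with no
auxiliary equation, stochastic process or tightness argument. Convergence
follows from a Gaussian coupling, with no entropy estimate.
\end{abstract}

{\small
\noindent{\sc Keywords:} stochastic gradient descent, degenerate
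Fokker--Planck equation, mean exit time, steady states, Hahn--Banach theorem.

\noindent{\sc MSC2020 Classification.} 35Q84, 35K65, 35J70, 60J60, 68T07.

\tableofcontents}

\section{Introduction}

Training a neural network means searching for a minimizer of an average loss
$L=\frac1N\sum_{i=1}^NL_i$ on $\R^d$, which is rarely convex. At each step, SGD
moves against the mean gradient of a random batch of the $L_i$. Following Li,
Tai and E \cite{LTE}, one models the iteration with learning rate $\eta$ and
batch size $b$ by
\begin{equation}\label{SDE}
{\rm d}X_t=-\nabla L(X_t)\dd t+\sqrt{2\eps^2Q(X_t)}\dd W_t,
\qquad \eps^2=\frac{\eta}{2b},
\end{equation}
where $Q=\frac1N\sum_i\nabla L_i\otimes\nabla L_i-\nabla L\otimes\nabla L$.
The generator and the Fokker--Planck equation are
\begin{gather}
\A\varphi=\eps^2\tr(QD^2\varphi)-\nabla L\cdot\nabla\varphi,\notag\\
\partial_t\rho=\nabla\cdot\big(\eps^2\nabla\cdot(Q\rho)+\rho\nabla L\big).
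\label{FP}
\end{gather}
The rank of $Q$ is less than $N$, so for large networks $\A$ is far from
elliptic.

Barbieri, Bonforte and Ibarrondo \cite{BBI} studied this degenerate equation in
an early drift regime, in a later diffusion regime, and for large times. Their
proofs draw on Ishii's lemma \cite{CIL}, on Porretta's decay theory
\cite{Por}, and on the hypocoercive estimates of Arnold and Erb \cite{AE}. Our
purpose is to show that their main theorems need none of these. Beyond calculus
and basic measure theory, we use only the Hahn--Banach theorem and the Riesz
representation of positive functionals on $C_c(\R^d)$.

\subsection{Main results}

Throughout, $\eps>0$, the matrices $Q(x)$ are symmetric and nonnegative, and
$Q$ and $\nabla L$ are continuous. When only a bounded domain $\Omega$ is
involved, this is required only on $\overline\Omega$. The special form of $Q$
plays no role. Theorems \ref{thm:conc}--\ref{thm:conv} carry the same numbers
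as their counterparts in \cite{BBI}.

\begin{defi}[Weak solutions]\label{def:weak}
A weakly continuous curve $(\rho_t)$ of probability measures solves \eqref{FP}
if
\begin{equation}\label{weak}
\int\varphi(t,\cdot)\dd\rho_t-\int\varphi(t_0,\cdot)\dd\rho_{t_0}
=\int_{t_0}^t\!\int(\partial_s+\A)\varphi\dd\rho_s\dd s
\end{equation}
for all $0\le t_0<t$ and all compactly supported
$\varphi\in C^{1,2}([t_0,t]\times\R^d)$.
\end{defi}

\begin{defi}[Viscosity solutions]\label{def:visc}
A function $u\in C(\overline\Omega)$ is a viscosity solution of
\begin{equation}\label{MET}
-\A u=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
if it vanishes on $\partial\Omega$ and every $w\in C^2(\Omega)$ satisfies
$-\A w\le1$ at the local maxima of $u-w$ in $\Omega$, and $-\A w\ge1$ at its
local minima in $\Omega$.
\end{defi}

Solutions in the sense of \cite{BBI} satisfy these definitions. In the first
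case we use fewer test functions. In the second, $(\nabla w,D^2w)$ lies in the
superjet of $u$ at a local maximum of $u-w$, and in the subjet at a local
minimum.

We group the results under three questions.

\begin{center}
\textbf{Q1: Does mass that starts near a minimum gather around it?}
\end{center}

If $L$ is $\lambda$-convex in a ball centered at a minimum point $0$, then in
that ball $x\cdot\nabla L(x)\ge L(x)-L(0)+\frac\lambda2|x|^2$, and so
\begin{equation}\label{inward}
x\cdot\nabla L(x)\ge\tfrac\lambda2|x|^2 .
\end{equation}
This is all that we use of convexity. Fix $\delta>0$ and a nonincreasing
profile $\chi\in C^1([0,\infty))$, equal to $1$ on $[0,1]$ and to $0$ on
$[1+\delta,\infty)$, whose derivative is $\Lambda$-Lipschitz. The cut-off of
\cite{BBI} has the profile given by $1-2(s-1)^2/\delta^2$ on
$[1,1+\frac\delta2]$ and by $2(1+\delta-s)^2/\delta^2$ on
$[1+\frac\delta2,1+\delta]$. For it, $\Lambda=4/\delta^2$, and the constant $C$
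below depends only on $\delta,\sigma,d$.

\begin{teo}[Local mass concentration]\label{thm:conc}
Let $\lambda,\sigma,R_0>0$, and suppose that \eqref{inward} and $Q\le\sigma I$
hold in $B_{(1+\delta)R_0}(0)$. Put
\[
R(t)=R_0e^{-\frac\lambda2(t-t_0)},\qquad
\varphi(t,x)=\chi\big(|x|/R(t)\big),\qquad C=d\sigma\Lambda .
\]
Every weak solution of \eqref{FP} satisfies, for $t>t_0$,
\begin{equation}\label{conc}
\int\varphi(t,\cdot)\dd\rho_t\ge\int\varphi(t_0,\cdot)\dd\rho_{t_0}
-\frac{C\eps^2}{\lambda R_0^2}\big(e^{\lambda(t-t_0)}-1\big).
\end{equation}
In particular, for $\alpha\in(0,1)$ the loss is at most $\eps^{2(1-\alpha)}$ as
long as
$t-t_0\le\frac1\lambda\log\big(1+\frac{\lambda R_0^2}{C\eps^{2\alpha}}\big)$.
\end{teo}

\begin{center}
\textbf{Q2: For how long does a minimum trap the process?}
\end{center}

Let $\tau^x_\Omega$ be the first time at which \eqref{SDE}, started at $x$,
leaves $\Omega$. In \cite{BBI} the mean exit time (MET)
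$u(x)=\EE[\tau_\Omega^x]$ is assumed to be a viscosity solution of \eqref{MET}.
We bound every such solution. Appendix \ref{app} shows that the MET obeys the
same bounds without this assumption.

\begin{teo}[Lower bound for the MET]\label{thm:lower}
Let $\Omega=B_R(x_0)$ and $\sigma>0$. Suppose that $Q\le\sigma I$ and
$(x-x_0)\cdot\nabla L(x)\ge0$ in $\Omega$; the latter holds if $L$ is convex
there with a minimum at $x_0$. Then every viscosity solution of \eqref{MET}
satisfies
\[
u(x)\ge\frac{R^2-r^2}{2\eps^2\sigma d}\qquad\text{whenever }|x-x_0|\le r\le R.
\]
\end{teo}

\begin{teo}[Upper bound for the MET]\label{thm:upper}
Let $\Omega\subseteq B_R(0)$ be a domain, $v$ a unit vector and $M,\beta>0$.
Suppose that $|\nabla L|\le M$ and $v^TQv\ge\beta$ in $\Omega$, and put
$k=M/(\beta\eps^2)$. Then every viscosity solution of \eqref{MET} satisfies
\begin{equation}\label{upper}
u\le\frac{e^{kR}-1-kR}{Mk}
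\le\frac1M\Big(e^{\frac{2M(R+1)^2}{\beta\eps^2}}-1\Big).
\end{equation}
\end{teo}

The last expression is the bound of \cite{BBI}. The middle one has an exponent
that is linear in $R$. If $\nabla L\equiv0$, one may let $M\downarrow0$.

\begin{center}
\textbf{Q3: What happens after a long period of training?}
\end{center}

\begin{teo}[Existence of steady states]\label{thm:exist}
Suppose that, for some $\sigma,\alpha,\gamma,R>0$, we have $Q\le\sigma I$ on
$\R^d$ and $x\cdot\nabla L(x)\ge\alpha|x|^\gamma$ for $|x|\ge R$. Then there is
a probability measure $\rho_\infty$, with all moments finite, that solves
$\nabla\cdot(\eps^2\nabla\cdot(Q\rho_\infty)+\rho_\infty\nabla L)=0$. More
precisely,
\begin{equation}\label{stat}
\int\A\varphi\dd\rho_\infty=0
\end{equation}
for all $\varphi\in C_c^2(\R^d)$, and also for all $\varphi\in C^2(\R^d)$ of
polynomial growth with $\A\varphi\in L^1(\rho_\infty)$.
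\end{teo}

\begin{rem}
In \cite{BBI} it is also assumed that $\gamma\ge2$, that $\sqrt Q$ is
Lipschitz, and that $\nabla L$ satisfies a one-sided monotonicity bound. The
identity \eqref{stat} is proved there for $\varphi\in C_c^\infty$, though it is
stated with no growth restriction. Some restriction is necessary: if $d=1$,
$\eps^2Q=1$ and $L=x^2/2$, then
$\varphi'(x)=e^{x^2/2}\int_0^xe^{-s^2/2}\dd s$ gives $\A\varphi\equiv1$.
\end{rem}

The last theorem concerns a linear model in the variable
$z=(x,y)\in\R^n\times\R^{d-n}$:
\begin{equation}\label{linear}
\partial_tu=\nabla\cdot(S\nabla u+uBz),\qquad
S=\diag(Q_0,0),\quad B=\diag(C_0,C_3).
\end{equation}
Here $Q_0$ is symmetric and nonnegative, and $C_0,C_3$ are positive stable,
meaning that their eigenvalues have positive real parts. Weak solutions are
defined by \eqref{weak} with $\A\varphi=\tr(SD^2\varphi)-Bz\cdot\nabla\varphi$.
Fix $c,\nu>0$ with $\|e^{-tB}\|\le ce^{-\nu t}$ for $t\ge0$, and set
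\[
K=2\int_0^\infty e^{-sC_0}Q_0e^{-sC_0^T}\dd s,\qquad
u_\infty=\NN(0,K)\otimes\delta_0 .
\]
The matrix $K$ is the unique solution of $C_0K+KC_0^T=2Q_0$, so $u_\infty$ is
the measure $g_\infty(x)\delta_0(y)$ of \cite{BBI}.

\begin{teo}[Convergence in the non-H\"ormander case]\label{thm:conv}
Let $(u_t)$ be a weak solution of \eqref{linear} with $m_2(u_0)<\infty$. Then
\begin{align*}
W_2(u_t,u_\infty)&\le ce^{-\nu t}\,W_2(u_0,u_\infty),\\
|m_2(u_t)-m_2(u_\infty)|&\le\kappa e^{-2\nu t},
\qquad\kappa=c^2\max\{m_2(u_0),\tr K\}.
\end{align*}
If $B$ is symmetric, one can take $c=1$ and $\nu=\lambda_{\min}(B)$.
\end{teo}

Unlike \cite{BBI}, we need no H\"ormander condition on $(Q_0,C_0)$, no density
for $u_0$, and no weighted $L^2$ bound on its marginal. For symmetric $B$, the
constant $\kappa$ depends only on $u_0,Q_0,C_0$, as stated there. For
nonsymmetric $C_3$ it must also depend on $C_3$; see Remark \ref{rem:rate}.

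\medskip
\noindent\textbf{Notation:} Integrals with no domain are over $\R^d$. We write
$m_2(\mu)=\int|z|^2\dd\mu$ and $\widehat\mu(\xi)=\int e^{i\xi\cdot z}\dd\mu$.
The symbol $\NN(0,K)$ denotes the centered, possibly degenerate, Gaussian law
with covariance $K$. The Wasserstein distance $W_2(\mu,\mu')$ is the infimum of
$(\EE|Z-Z'|^2)^{1/2}$ over pairs with $Z\sim\mu$ and $Z'\sim\mu'$.

\subsection{Related work and origin of the arguments}

The model \eqref{SDE} was justified in \cite{LTE}, and exit times for
nondegenerate noise and small learning rates were studied in \cite{HLLL}. A
broad survey can be found in \cite{BBI}, the work closest to ours. From it we
take the five statements, the shrinking cut-off and the quadratic lower
barrier. In Section \ref{sec:drift} the strategy is also theirs. Our change is
to exploit the scaling of the cut-off, which replaces separate computations on
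two annuli by one identity.

For the exit time, \cite[Theorem 3.1]{BBI} compares two viscosity solutions by
doubling variables. It is a standard observation of the theory \cite{CIL} that
this is unnecessary when one function is smooth and satisfies a strict
inequality. Exponential barriers in a single direction are classical too; see
\cite[Theorem 3.7]{GT}, and \cite[Chapter 5, Lemma 7.4]{KS}, where they are
combined with It\^o's formula to show that the MET is finite. Our barrier
solves the worst-case one-dimensional equation exactly, so there are no
parameters to tune, and Section \ref{sec:diff} needs no stochastic calculus.

Existence of steady states from a Lyapunov function goes back to Khasminskii
\cite{Kh}. Degenerate versions are in \cite[Section 2.4]{BKRS} and \cite{HJLY},
and we claim no novelty for the statement of Lemma \ref{lem:HB}. The proofs
known to us either construct the process and average its laws in time, or solve
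nondegenerate equations first, as \cite{BBI} does through \cite{Por}. They then
prove tightness and pass to a limit. Our proof omits all of these steps.
Obtaining invariant measures by convex duality is itself an old idea: see
\cite{HS} for finite Markov chains, \cite{HL} for Feller chains, and
\cite{IMT} for degenerate equations on the torus. Our functional $p$ is the
analogue of the one used in \cite{TGD} to compute extremal time averages of
ODEs on compact sets. What we have not seen elsewhere is its use on
$C_c(\R^d)$, where the Lyapunov function serves only to show that $p\ne0$.

Finally, Section \ref{sec:conv} uses two classical tools, Mehler's formula and
synchronous coupling, in place of the entropy estimates of \cite{AE}. We prove
the version that we need.

\section{Analysis in the drift regime}\label{sec:drift}

In the variable $z=x/R(t)$ the cut-off is at rest and the drift still points
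inwards. Hence only the diffusion can cause a loss.

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Suppose first that $\chi$ is any nonincreasing $C^2$ function that is constant
near $0$, vanishes on $[1+\delta,\infty)$, and has $|\chi''|\le\Lambda$. For
$\Phi(z)=\chi(|z|)$ we have $\nabla\Phi=-az$, where
$a=-\chi'(|z|)/|z|\in[0,\Lambda]$. The eigenvalues of $D^2\Phi$ are among
$\chi''$ and $-a$, so $D^2\Phi\ge-\Lambda I$. Since $\varphi(t,x)=\Phi(z)$ with
$z=x/R(t)$ and $\partial_tz=\frac\lambda2z$,
\[
R(t)^2(\partial_t+\A)\varphi
=a\Big(x\cdot\nabla L-\frac\lambda2|x|^2\Big)+\eps^2\tr\big(Q(x)D^2\Phi(z)\big)
\ge-C\eps^2 .
\]
The inequality follows from the hypotheses in $B_{(1+\delta)R_0}(0)$, and both
terms vanish outside that ball. Inserting it in \eqref{weak} bounds the loss by
$C\eps^2\int_{t_0}^tR(s)^{-2}\dd s$, which is \eqref{conc}.

For a general profile, apply this to
$\chi_h(s)=\frac1h\int_s^{s+h}\chi$, $0<h<1$. These functions have all the
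properties listed above, and they converge uniformly to $\chi$ as
$h\downarrow0$.
\end{proof}

\section{Analysis in the diffusion regime}\label{sec:diff}

Both barriers are $C^2$, so they can be used as test functions in Definition
\ref{def:visc}.

\begin{lem}[Comparison with a smooth function]\label{lem:comp}
Let $\Omega$ be bounded, $u$ a viscosity solution of \eqref{MET}, and
$w\in C^2(\R^d)$.
\begin{enumerate}
\item[i)] If $-\A w\le1$ in $\Omega$ and $w\le0$ on $\partial\Omega$, then
$u\ge w$.
\item[ii)] If $-\A w\ge1$ in $\Omega$ and $w\ge0$ on $\partial\Omega$, then
$u\le w$.
\end{enumerate}
\end{lem}

\begin{proof}
In case i), let $0<s<1$. Then $-\A(sw)<1$, so $u-sw$ has no local minimum in
$\Omega$. Its minimum over $\overline\Omega$ is therefore attained on
$\partial\Omega$, where $u-sw\ge0$. Let $s\uparrow1$. Case ii) is the same with
$s>1$ and maxima.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
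The function $w=(R^2-|x-x_0|^2)/(2\eps^2\sigma d)$ vanishes on
$\partial\Omega$, and
\[
-\A w=\frac{\eps^2\tr Q-(x-x_0)\cdot\nabla L}{\eps^2\sigma d}\le1
\quad\text{in }\Omega.
\]
Apply Lemma \ref{lem:comp} i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function $f(s)=(e^{k|s|}-1-k|s|)/(Mk)$ is $C^2$ on $\R$ and increases with
$|s|$. It satisfies $\beta\eps^2f''=e^{k|s|}$ and $M|f'|=e^{k|s|}-1$. Thus
$w(x)=f(R)-f(v\cdot x)$ is nonnegative on $\overline\Omega$, and
\[
-\A w=\eps^2(v^TQv)f''-(v\cdot\nabla L)f'\ge\beta\eps^2f''-M|f'|=1
\quad\text{in }\Omega.
\]
Lemma \ref{lem:comp} ii) gives $u\le w\le f(R)$, the first inequality in
\eqref{upper}. The second follows from the convexity of $f$ and Bernoulli's
inequality:
\[
Mf(R)\le MRf'(R)\le(R+1)(e^{kR}-1)\le e^{kR(R+1)}-1\le e^{2k(R+1)^2}-1 .
\qedhere
\]
\end{proof}

\section{Asymptotic behaviour}

\subsection{Existence of steady states: proof of Theorem \ref{thm:exist}}

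The construction rests on one fact, which holds however degenerate $Q$ is:
$\A\psi\ge0$ at a minimum point of $\psi\in C^2$. Indeed, $\nabla\psi=0$ and
$D^2\psi\ge0$ at such a point.

\begin{lem}\label{lem:HB}
Suppose that $V\in C^2(\R^d)$ tends to $+\infty$ at infinity and that
$\A V\le-1$ outside a compact set. Then some probability measure $\rho_\infty$
satisfies \eqref{stat} for all $\varphi\in C_c^2(\R^d)$.
\end{lem}

\begin{proof}
For $f\in C_c(\R^d)$ define
\[
p(f)=\inf_{\varphi\in C_c^2}\ \sup_{\R^d}\,(f+\A\varphi).
\]
Since $f+\A\varphi$ has compact support, $0\le p(f)\le\sup f$. Since $\A$ is
linear, $p$ is sublinear and $p(\pm\A\varphi)=0$ for $\varphi\in C_c^2$.

Let $g=(1+\A V)^+\in C_c(\R^d)$. For every $\varphi\in C_c^2$ the function
$V+\varphi$ has a minimum point, and at that point
\[
g+\A\varphi\ge1+\A(V+\varphi)\ge1 .
\]
Hence $p(g)\ge1$, and so $s\le p(sg)$ for all real $s$. By the Hahn--Banach
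theorem there is a linear functional $\ell\le p$ on $C_c(\R^d)$ with
$\ell(g)=1$.

The inequality $\ell(f)\le\sup f$ shows that $\ell$ is positive, and that the
measure representing it by Riesz's theorem has mass at most $1$. This measure
is nonzero because $\ell(g)=1$. It annihilates $\A\varphi$ because
$\pm\ell(\A\varphi)\le p(\pm\A\varphi)=0$. Divide it by its mass.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\textbf{Step 1.} \emph{Existence.} For an integer $m\ge1$ let $V_m=|x|^{2m}$.
For large $|x|$,
\begin{equation}\label{lyap}
\A V_m\le2m|x|^{2m-2}\big(\eps^2\sigma(d+2m-2)-\alpha|x|^\gamma\big)
\le-|x|^{2m-2}.
\end{equation}
Lemma \ref{lem:HB} with $V=V_1$ provides $\rho_\infty$. This already gives what
is proved in \cite{BBI}.

\smallskip\noindent
\textbf{Step 2.} \emph{Moments and unbounded test functions.} We claim that
\begin{equation}\label{fatou}
\int\A\psi\dd\rho_\infty\ge0\quad\text{if }\psi\in C^2,\
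\lim_{|x|\to\infty}\psi=+\infty\text{ and }(\A\psi)^+\in L^1(\rho_\infty).
\end{equation}
Take a smooth concave $\theta:\R\to\R$ with $\theta'=1$ on $(-\infty,1]$ and
$\theta'=0$ on $[2,\infty)$. The function $\psi_j=j\theta(\psi/j)$ differs from
a constant by an element of $C_c^2$, and $\A\psi_j\le\theta'(\psi/j)\A\psi$
because $\theta''\le0$. So $\int\theta'(\psi/j)\A\psi\dd\rho_\infty\ge0$. The
integrands are at most $(\A\psi)^+$ and tend to $\A\psi$ as $j\to\infty$, so
Fatou's lemma gives \eqref{fatou}.

By \eqref{lyap} and \eqref{fatou}, each $\A V_m$ is integrable, and hence so is
each $|x|^{2m-2}$. If $\varphi$ has polynomial growth and $\A\varphi$ is
integrable, choose $m$ with $\varphi=o(V_m)$ at infinity. Apply \eqref{fatou}
to $\psi=sV_m\pm\varphi$ and let $s\downarrow0$ to obtain \eqref{stat}.
\end{proof}

\subsection{Convergence to the steady state: proof of Theorem
\ref{thm:conv}}\label{sec:conv}

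\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix $t>0$, and put $E=e^{-tB}$ and $\Sigma=\diag(K,0)$. Then
$u_\infty=\NN(0,\Sigma)$ and $B\Sigma+\Sigma B^T=2S$, so that
\[
\Sigma_t:=\Sigma-E\Sigma E^T=2\int_0^te^{-sB}Se^{-sB^T}\dd s\ge0 .
\]

\noindent\textbf{Step 1.} \emph{Formula for the solution.} For $\xi\in\R^d$ let
$\xi_s=e^{-(t-s)B^T}\xi$ and
$\varphi(s,z)=\exp(i\xi_s\cdot z+\frac12\xi_s\cdot\Sigma\xi_s)$. Then
\[
\partial_s\varphi=(i\xi_s\cdot Bz+\xi_s\cdot S\xi_s)\varphi=-\A\varphi .
\]
Use \eqref{weak} on $[0,t]$ with $\zeta_j\varphi$, where
$\zeta_j(z)=\zeta(z/j)$ and $\zeta\in C_c^\infty$ equals $1$ near $0$. The
integrand on the right is
$\varphi\A\zeta_j+2\nabla\zeta_j\cdot S\nabla\varphi$, which is uniformly
bounded and tends to $0$ pointwise. Hence
$\int\varphi(t,\cdot)\dd u_t=\int\varphi(0,\cdot)\dd u_0$, that is,
\[
\widehat{u_t}(\xi)=\widehat{u_0}(E^T\xi)\,e^{-\frac12\xi\cdot\Sigma_t\xi}.
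\]

\noindent\textbf{Step 2.} \emph{Coupling.} Take any pair $Z\sim u_0$,
$Z'\sim u_\infty$, and let $G\sim\NN(0,\Sigma_t)$ be independent of the pair.
Step 1 gives $EZ+G\sim u_t$, and the definition of $\Sigma_t$ gives
$EZ'+G\sim u_\infty$. The difference of these variables is $E(Z-Z')$, which
proves the bound on $W_2$. Since $G$ is centered and independent of $(Z,Z')$,
\begin{equation}\label{moments}
m_2(u_t)-m_2(u_\infty)=\EE|EZ|^2-\EE|EZ'|^2 .
\end{equation}
Both expectations lie in $[0,\kappa e^{-2\nu t}]$, which proves the second
bound.
\end{proof}

\begin{rem}[About the constants]\label{rem:rate}
For $u_0=\NN(0,K)\otimes\NN(0,I)$, the right-hand side of \eqref{moments} is
the squared Hilbert--Schmidt norm of $e^{-tC_3}$. For
$C_3=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ and $t=1$ it
equals $e^{-2}(2+a^2)$, so in general $\kappa$ has to depend on $C_3$. For
symmetric $C_3$ it is at least $e^{-2t\lambda_{\min}(C_3)}$. The rate is thus
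limited by $\lambda_{\min}(C_3)$, and the rate involving $\lambda_{\max}(C_3)$
given in \cite[Section 4.4]{BBI} cannot hold in general.
\end{rem}

\section{Conclusions and open questions}

The main theorems of \cite{BBI} hold for continuous coefficients, and the
degeneracy of $Q$ does not complicate their proofs. A positive lower bound on
the noise enters only once, in the single direction $v$ of Theorem
\ref{thm:upper}. We have not revisited the auxiliary results of \cite{BBI} on
noisy SGD and on entropy production, since the five theorems no longer depend
on them.

\medskip\noindent\textbf{Open questions.} Our arguments leave two matters
untouched.

\smallskip\noindent i) \textbf{Sharp exit times.} The barrier of Theorem
\ref{thm:upper} treats the drift as if it opposed the exit with full strength
everywhere. Which barriers capture the exact exponential rate when the range of
$Q(x)$ varies with $x$?

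\smallskip\noindent ii) \textbf{Selection of the steady state.} Steady states
need not be unique, as one sees by taking $Q=0$ and a loss with several
critical points. Lemma \ref{lem:HB} does not say which of them, if any,
attracts a given initial distribution.

\appendix
\section{The exit time without the viscosity assumption}\label{app}

Nothing above depends on this appendix. It applies the classical argument of
\cite[Chapter 5, Lemma 7.4]{KS} to the barriers of Section \ref{sec:diff}. Let
$X$ be any solution of \eqref{SDE} started at $x\in\Omega$, with exit time
$\tau$, and let $w$ be either barrier. Since $Q$ and $\nabla w$ are bounded on
$\overline\Omega$, It\^o's formula gives
\[
w(x)=\EE\,w(X_{t\wedge\tau})+\EE\int_0^{t\wedge\tau}(-\A w)(X_s)\dd s .
\]
The upper barrier is nonnegative on $\overline\Omega$, so
$\EE[t\wedge\tau]\le w(x)$, and letting $t\to\infty$ gives $\EE\tau\le w(x)$.
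For the lower barrier we get $w(x)\le\EE\,w(X_{t\wedge\tau})+\EE\tau$. Either
$\EE\tau=\infty$, or $\tau$ is almost surely finite and
$\EE\,w(X_{t\wedge\tau})\to0$ by bounded convergence. In both cases
$\EE\tau\ge w(x)$. The bounds of Theorems \ref{thm:lower} and \ref{thm:upper}
therefore hold for the MET even when it is not continuous up to the boundary.

\begin{thebibliography}{99}\small

\bibitem{AE} A. Arnold, J. Erb. {\sl Sharp entropy decay for hypocoercive and
non-symmetric Fokker--Planck equations with linear drift.} ASC Report 29/2014,
TU Wien, 2014.

\bibitem{BBI} D. Barbieri, M. Bonforte, P. Ibarrondo. {\sl Is Stochastic
Gradient Descent Effective? A PDE Perspective on Machine Learning processes.}
arXiv:2501.08425, 2025.

\bibitem{BKRS} V.I. Bogachev, N.V. Krylov, M. R\"ockner, S.V. Shaposhnikov.
{\it Fokker--Planck--Kolmogorov Equations.} Amer. Math. Soc., 2015.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions. {\sl User's guide to
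viscosity solutions of second order partial differential equations.} Bull.
Amer. Math. Soc. 27, 1--67, 1992.

\bibitem{GT} D. Gilbarg, N.S. Trudinger. {\it Elliptic Partial Differential
Equations of Second Order.} 2nd ed., Springer, 1983.

\bibitem{HS} S. Hart, D. Schmeidler. {\sl Existence of correlated equilibria.}
Math. Oper. Res. 14, 18--25, 1989.

\bibitem{HL} O. Hern\'andez-Lerma, J.B. Lasserre. {\sl Invariant probabilities
for Feller--Markov chains.} J. Appl. Math. Stochastic Anal. 8, 341--345, 1995.

\bibitem{HLLL} W. Hu, C.J. Li, L. Li, J.-G. Liu. {\sl On the diffusion
approximation of nonconvex stochastic gradient descent.} Ann. Math. Sci. Appl.
4, 3--32, 2019.

\bibitem{HJLY} W. Huang, M. Ji, Z. Liu, Y. Yi. {\sl Steady states of
Fokker--Planck equations: III. Degenerate diffusion.} J. Dynam. Differential
Equations 28, 127--141, 2016.

\bibitem{IMT} H. Ishii, H. Mitake, H.V. Tran. {\sl The vanishing discount
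problem and viscosity Mather measures. Part 1: the problem on a torus.}
arXiv:1603.01051.

\bibitem{KS} I. Karatzas, S.E. Shreve. {\it Brownian Motion and Stochastic
Calculus.} 2nd ed., Springer, 1991.

\bibitem{Kh} R. Khasminskii. {\it Stochastic Stability of Differential
Equations.} 2nd ed., Springer, 2012.

\bibitem{LTE} Q. Li, C. Tai, W. E. {\sl Stochastic modified equations and
adaptive stochastic gradient algorithms.} Proc. 34th International Conference
on Machine Learning, 2101--2110, 2017.

\bibitem{Por} A. Porretta. {\sl Decay rates of convergence for Fokker--Planck
equations with confining drift.} Adv. Math. 436, 109393, 2024.

\bibitem{TGD} I. Tobasco, D. Goluskin, C.R. Doering. {\sl Optimal bounds and
extremal trajectories for time averages in nonlinear dynamical systems.}
arXiv:1705.07096.

\end{thebibliography}
\end{document}
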